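# Estimating Effects of Cumulative Exposure on Health Under Unmeasured Confounding via Curvature and a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series studies of air pollution guard against unmeasured confounding by discarding slow variation, so they are thought to say little about effects that accumulate slowly. We show that adaptive cumulative exposure distributed lag non-linear models (ACE-DLNMs) can recover such effects. The unmeasured baseline rate may be any sequence, bounded above and away from zero, with negligible power in one band of frequencies. The band may be a small fixed part of the spectrum, and the exposure may be non-stationary and depend on the baseline. We assume bounded exposures with a random daily component, a non-negligible same-day lag weight, an overlap condition, and a smooth, curved exposure-response function. For negative binomial counts and a known band, we construct an estimator that attains the minimax rate of an unconfounded study up to logarithmic factors, for any maximum lag up to the study length $N$. When the band covers less than half of the spectrum and its location is unknown, the minimax squared error is $N^{-1/2}$ up to logarithmic factors. In contrast, for linear distributed lag models and for non-linear models that are additive over lags, no estimator is uniformly consistent once the maximum lag exceeds a multiple of $\log N\log\log N$.

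## 1 Introduction

Air quality policy depends on how health responds to pollution that persists for weeks or months. Daily records of exposure and hospitalization are plentiful, but slow changes in pollution coincide with epidemics, demographic change and other unmeasured causes of illness. The usual remedy is to adjust for a flexible function of time, or to use only high frequencies (Kelsall et al., 1999; Peng et al., 2006). This also removes the slow variation in exposure. Time series studies are therefore regarded as evidence about acute effects, and cumulative effects are left to cohort studies (Künzli et al., 2001).

Delayed effects are commonly described by distributed lag models (DLMs; Schwartz, 2000), which have two non-linear extensions. The distributed response function DLNM (DRF-DLNM) transforms the exposure at each lag and then sums (Gasparrini et al., 2010). The ACE-DLNM sums first and then transforms (Wilson et al., 2022). Pan et al. (2025) made the ACE-DLNM practical for counts and recommended it for its interpretability. Their identifiability argument takes the separation of the exposure term from the time trend as given and then varies the exposure path. Both that paper and its sequel (Pan et al., 2026) leave confounding open.

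We find that the order of summing and transforming determines what can be learned under confounding. Write the cumulative exposure as $\xi_t+R_t$, where $\xi_t$ is today's fluctuation and $R_t$ is the burden already accumulated. A quadratic response contains the product $\xi_tR_t$. This product changes from day to day even when $R_t$ changes slowly, so it survives the removal of low frequencies. A model that is additive over lags has no products of exposures from different days.

Related mechanisms are known. In system identification the ACE structure is called a Wiener cascade, and its filter can be read from the second-order kernel when the input is unconfounded Gaussian noise (Hunter and Korenberg, 1986). McIntosh and Schlenker (2006) noted that quadratic fixed-effects regressions draw on variation in levels. Spectral adjustments for confounding have been developed for linear effects. Guan et al. (2023) let confounding vanish at high frequencies, and Schur and Peters (2024) prove consistency when an unknown but vanishing fraction of frequencies is confounded. These results do not give rates for an unknown curve and unknown lag weights, whose action at the confounded frequencies must itself be learned.

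In this paper, we determine those rates from a single exposure series. Under the conditions summarized in the abstract and stated in Section 2, we show that: (1) a wrong ACE-DLNM leaves power in every frequency band; (2) one known band free of confounding gives the unconfounded minimax rate up to logarithmic factors, even if the other 99% of frequencies are confounded; (3) a narrow band of unknown location gives squared error $N^{-1/2}$, which is optimal up to logarithmic factors; and (4) under the same confounding, DLMs and DRF-DLNMs admit no uniformly consistent estimator once the maximum lag is of order $\log N\log\log N$. The exposure distribution is unknown, and no stationarity or mixing is assumed.

## 2 Adaptive Cumulative Exposure Distributed Lag Non-Linear Model

We observe counts $Y_1,\dots,Y_N$ and exposures $X_{1-L},\dots,X_N$, where $1\le L\le N$. Fix a constant $M\ge10$ and let $\mathcal I=[-M(M+1),M(M+1)]$. A *model* is a pair $(f,w)$ with

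$$
w\in\mathbb R^L,\quad \sum_{l=1}^L|w_l|\le M,\qquad f:\mathcal I\to\mathbb R,\quad f(0)=0,\quad \operatorname{Lip}(f)\le M,
$$

where $\operatorname{Lip}(f)$ is the Lipschitz constant. The mean of $Y_t$ is

$$
\mu_t=b_t\exp(F_t+r_t),\qquad F_t=f(E^w_t),\qquad E^w_t=X_t+\sum_{l=1}^Lw_lX_{t-l}. \tag{1}
$$

The unobserved baseline $b_t$ contains the intercept, the time trend and all confounders. The remainder $r_t$ allows for misspecification and is zero when the model is correct. We fix the scale of the weights by setting the same-day weight to one, so that weight must be a non-negligible share of the total.

For $y\in\mathbb R^N$, let $\|y\|$ be the Euclidean norm and $\operatorname{var}_N(y)=\min_\nu\|y-\nu\|^2/N$ the variance across days. Products and functions of vectors act coordinatewise. We measure error by $\operatorname{var}_N(\widehat F-F)$. This is half the mean squared error in the log rate ratio between two randomly chosen days, so it includes the effect of seasonal and multi-year changes in exposure.

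### 2.1 Relation to DLM and DRF-DLNM

A linear $f$ gives the DLM. The DRF-DLNM replaces $F_t$ in (1) by $\sum_{l=0}^L\psi(X_{t-l},l)$ for an unknown surface $\psi$. Pan et al. (2025) integrate an interpolated exposure, whereas we use daily sums.

### 2.2 Exposure Process and Baseline

Let $\mathcal F_0\subset\dots\subset\mathcal F_N$ be a filtration, which may include unobserved variables. We assume the following Conditions.

**(a)** All exposures satisfy $|X_t|\le M$, and those with $t\le0$ are $\mathcal F_0$-measurable. For $t\ge1$, $X_t=m_t+\xi_t$ is $\mathcal F_t$-measurable and $m_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the shock $\xi_t$ lies in $[-1/2,1/2]$ and has density between $1/M$ and $M$ there.

**(b)** The path $b$ is $\mathcal F_0$-measurable, and $1/M\le b_t\le M$.

**(c)** The remainder is $\mathcal F_N$-measurable, and $|r_t|\le M$. Given $\mathcal F_N$, the $Y_t$ are independent negative binomial variables with mean $\mu_t$ and variance $\mu_t+\mu_t^2/\theta$. The parameter $\theta\in[1/M,\infty]$ is unknown, and $\theta=\infty$ gives the Poisson distribution.

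Condition (a) is a positivity condition: the confounders and the past do not determine today's exposure. Neither $m_t$ nor $\xi_t$ is observed, and $m_t$ may depend in any way on the whole baseline path.

A *band* is a set $B=\{\omega:\omega_1\le|\omega|\le\omega_2\}\subset[-\pi,\pi]$, and its *width* is $(\omega_2-\omega_1)/\pi$. Let $P_B$ be the orthogonal projection of $\mathbb R^N$ onto the Fourier frequencies $2\pi j/N$ in $B$. The baseline has a gap at $B$ when $\|P_Bb\|$ is small. Slowly varying confounding corresponds to a gap at high frequencies.

Bands have width at least a fixed $\beta>0$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $M$ and $\beta$. They may change from line to line, and we take $N\ge C$.

### 2.3 Identifiability

We call $f$ *$\kappa$-curved* if

$$
\operatorname{Var}\{f(U+y)-f(U)\}\ge\kappa^2\operatorname{Lip}(f)^2y^2 \tag{2}
$$

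whenever $U$ is uniform on an interval of length $1/2$ and both $U$ and $U+y$ lie in $\mathcal I$. The condition does not depend on the size of the effect, and the null curve $f=0$ satisfies it. It holds if $f$ is twice continuously differentiable with $|f''|\ge7\kappa\operatorname{Lip}(f)$. It also holds, for some $\kappa>0$, if $f$ is real analytic on $\mathbb R$ and $f'$ has no period (Web Appendix A.1). This covers logistic and Gaussian curves and all polynomials of degree at least two.

We also need different days to cover overlapping parts of the curve. Let $R^w_t=E^w_t-\xi_t$, and let $N_j$ count the days with $R^w_t\in[j/4,(j+1)/4)$. We call $w$ *connected* if

$$
\min(N_i,N_k)\le M(N_j+\log N)\qquad\text{for all } i<j<k. \tag{3}
$$

Thus the histogram of accumulated burden has no deep valley. Every unimodal histogram satisfies (3).

Two models $(f,w)$ and $(g,v)$ form a *$\kappa$-regular pair* if the curve of one is $\kappa$-curved and the weights of the other are connected. Let $\sigma$ be the Lipschitz constant of that curve, put $G_t=g(E^v_t)$, and define

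$$
\Delta(g,v)=\operatorname{var}_N(G-F)+\sigma^2\operatorname{var}_N(E^v-E^w).
$$

**Proposition 1.** *Assume Conditions (a) and (b). Fix two models, a band $B$ of width at least $\beta$, $\kappa\in[1/N,1]$ and $x>0$. With probability at least $1-CNe^{-x}$, if the pair is $\kappa$-regular then*

$$
N\Delta(g,v)\le C\kappa^{-2/\beta}\left\{\|P_B(be^{F-G})\|^2+x+\log^3N\right\}.
$$

The proof is in Web Appendix A. The sequence $be^{F-G}$ is the baseline that $(g,v)$ would need in order to reproduce the true mean. It can have a gap only if $(g,v)$ is nearly correct, including at the frequencies outside $B$. The constant does not depend on $L$, and $B$ need not be a gap of the true baseline.

## 3 Estimation

### 3.1 Spectral Criterion

Proposition 1 suggests choosing the model whose implied baseline has the smallest share of its power in $B$. Let $\mathcal G$ be a fixed finite set of candidate models. Let $\mathcal A$ be a finite list of *adjustments* $(B,h)$, where $B$ is a fixed band and $h\in[-M,M]^N$ is an observed $\mathcal F_0$-measurable offset. The offset may be zero or, for example, a candidate temperature effect.

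Let $\beta_B$ be the common diagonal entry of $P_B$. With $Z_t=Y_te^{-G_t-h_t}$, define

$$
Q=\frac{\beta_B^{-1}\|P_BZ\|^2-\|Z\|^2}{\sum_{t=1}^NY_t(Y_t-1)e^{-2G_t-2h_t}}, \tag{4}
$$

and set $Q=0$ if the denominator vanishes. We minimize $Q$ jointly over $\mathcal G$ and $\mathcal A$, and write $(\widehat f,\widehat w)$ for the selected model.

The numerator has no terms in $Y_t^2$, so the variance of the counts does not bias it. Over-dispersion multiplies the mean of the denominator by a factor common to all candidates. Neither $b$ nor $\theta$ is estimated. The construction follows the idea of jackknifed limited information maximum likelihood (Hausman et al., 2012).

### 3.2 Error Bound

Put $d=\log^4N\cdot\log(N|\mathcal G||\mathcal A|)$. Put $d_0=0$ if $|\mathcal A|=1$, and $d_0=\log^4N\cdot\log(N|\mathcal A|)$ otherwise.

**Theorem 1.** *Assume Conditions (a)–(c), let every band in $\mathcal A$ have width at least $\beta$, and fix $\kappa\in[1/N,1]$. With probability at least $1-C/N$, if the true and fitted models form a $\kappa$-regular pair then*

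$$
\Delta(\widehat f,\widehat w)\le C\kappa^{-2/\beta}\left\{\min_{\mathcal G}\operatorname{var}_N(G-F)+\min_{\mathcal A}\frac{\|P_B(be^{-h})\|^2}{N}+\frac{\|r\|^2}{N}+\sqrt{\frac{d_0}{N}}\right\}+C\kappa^{-4/\beta}\frac dN .
$$

The proof is in Web Appendix B. Regularity holds if the true weights are connected and all candidate curves are $\kappa$-curved. It also holds if the true curve is $\kappa$-curved and all candidate weights are connected, in which case $\kappa$ need not be known.

Confounding enters the bound only through its power in the best band. Suppose there is one adjustment, and that the candidates are splines with $d^f$ and $d^w$ coefficients, each on a grid of size polynomial in $N$. The last term is then of order $(d^f+d^w)\log^5N/N$ for fixed $\kappa$. The baseline has about $(1-\beta)N$ free parameters, and they do not enter this count.

The second part of $\Delta(\widehat f,\widehat w)$ equals $\sigma^2(\widehat w-w)^\top\widehat\Sigma(\widehat w-w)$, where $\widehat\Sigma$ is the sample covariance of the lagged exposures. This is the covariance before any detrending. Slow variation in exposure therefore informs the lag weights even when it is collinear with the baseline.

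## 4 Minimax Rates

Fix $s\ge2$ and a band $B$ with $\omega_1>0$. Let $\mathcal P(B)$ be the class of data-generating mechanisms in which:

- Conditions (a)–(c) hold with $r=0$;
- $f$ is $\kappa$-curved, and $f'$ lies in the Hölder ball of order $s-1$ and radius $M$;
- $w$ is connected with probability at least $1-1/N$;
- $\|P_Bb\|\le1$ almost surely.

Let $\mathcal P_0\subset\mathcal P(B)$ be the unconfounded subclass with $b\equiv1$. Let $\mathcal P_\beta$ be the union of $\mathcal P(B)$ over all such bands of width $\beta$. The minimax risk is $\mathcal R(\mathcal P)=\inf_{\widehat F}\sup_{\mathcal P}\mathbb E\operatorname{var}_N(\widehat F-F)$, where $\widehat F$ ranges over all functions of the data. Below, $\kappa_0>0$ is a small constant depending only on $M$.

### 4.1 Absolute Performance

**Theorem 2.** *Fix $\kappa\in(0,\kappa_0]$ and let $\rho_N=N^{-2s/(2s+1)}+\min(L/N,\,N^{-1/2})$. The following hold for all $1\le L\le N$, with constants depending only on $M$, $s$, $\kappa$ and the width of the band.*

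*(i) For a known band,*

$$
c\rho_N\le\mathcal R(\mathcal P_0)\le\mathcal R\{\mathcal P(B)\}\le C\rho_N\log^5N .
$$

*(ii) For an unknown band of width $\beta<1/2$,*

$$
cN^{-1/2}\le\mathcal R(\mathcal P_\beta)\le CN^{-1/2}\log^5N .
$$

*Minimizers of (4) attain both upper bounds.*

The proof is in Web Appendix C. By part (i), arbitrary confounding outside the band costs at most a logarithmic factor in the rate.

### 4.2 Relative Performance

**Theorem 3.** *Fix a band $B$ with $\omega_1>0$, and suppose $L\ge C\log N\log\log N$. Here the constants depend only on $M$ and $B$.*

*(i) For every surface $\psi$, there are two DRF-DLNMs, with surfaces $\psi(x,l)$ and $\psi(x,l)+\gamma_lx$ where $\sum_l|\gamma_l|\le1$, that give exactly the same distribution of the data. Both satisfy Conditions (a)–(c) with $r=0$ and $\|P_Bb\|\le1$. Their exposure effects satisfy $\operatorname{var}_N(F^1-F^0)\ge c$ with probability tending to one. Taking $\psi$ linear in $x$ gives the same conclusion for DLMs.*

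*(ii) For every $\kappa\in[0,\kappa_0]$, the ACE-DLNM satisfies $\mathcal R\{\mathcal P(B)\}\ge c\min\{1,(N\kappa^2)^{-1}\}$.*

The proof is in Web Appendix D. Part (i) holds however non-linear $\psi$ is, and even if only a narrow fixed range of low frequencies is confounded. For example, take $L=\lceil\log^2N\rceil$. The minimax risk of the DLM and DRF-DLNM stays bounded away from zero, while that of a curved ACE-DLNM is $N^{-2s/(2s+1)}$ up to logarithmic factors. Part (ii) shows that a polynomial dependence on $1/\kappa$ in Theorem 1 is unavoidable.

## 5 Discussion

The choice between the ACE-DLNM and the DRF-DLNM has been discussed in terms of fit and interpretation. Our results show that it is also an identifying assumption. A curved response to cumulative exposure links slow effects to fast ones, and one unconfounded band then determines both. The conclusion relies on that structure, and the term in $\|r\|^2$ bounds the cost of departures from it. Theorem 3 concerns lag windows that grow with $N$, so it does not by itself call a two-week analysis into question.

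Several limitations remain. Condition (2) excludes non-constant curves with a long linear segment, such as exact thresholds. The upper bound grows as $\kappa^{-4/\beta}$ and the lower bound as $\kappa^{-2}$, and we have not determined the true exponent. The constants may be large for a narrow band. Estimating covariate effects jointly adds the term $\sqrt{d_0/N}$, which may not be optimal for that purpose. Finally, our estimator is a global minimizer of a non-convex criterion and differs from the penalized likelihood estimator of Pan et al. (2025). Fast algorithms and confidence intervals are left for future work.

## Web Appendix A: Identifiability

The proof has two parts. Curvature makes a fixed share of the difference $F-G$ unpredictable from the past (Lemma 1). A sequence with a spectral gap can be predicted almost perfectly (Lemma 2). Both can hold only if $F-G$ is nearly constant.

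### A.1 Curvature

We first verify the two sufficient conditions for (2). Suppose $|f''|\ge7\kappa\operatorname{Lip}(f)$. Then $z\mapsto f(z+y)-f(z)$ is monotone, with slope at least $7\kappa\operatorname{Lip}(f)|y|$ in absolute value. Since $\operatorname{Var}U=1/48$, (2) follows.

Now suppose $f$ is analytic. The variance of $\{f(U+y)-f(U)\}/y$, read as that of $f'(U)$ at $y=0$, is continuous on the compact set of permitted intervals and shifts. If it vanished somewhere, analytic continuation would make $f'$ periodic or constant. It therefore has a positive minimum.

Condition (a) implies $|m_t|\le M-1/2$, so for $|y|\le1/2$ we may define

$$
D_t(y)=f(R^w_t+y)-g(R^v_t+y).
$$

Let $\bar D_t$ and $V_t$ be its mean and variance for uniform $y$. Both are $\mathcal F_{t-1}$-measurable. Write $D=F-G$, whose $t$th coordinate is $D_t=D_t(\xi_t)$, and put $\delta_t=R^v_t-R^w_t=E^v_t-E^w_t$.

**Lemma 1.** *For a $\kappa$-regular pair with $0<\kappa\le1$,*

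$$
N\operatorname{var}_N(\bar D)+\sigma^2N\operatorname{var}_N(\delta)\le C\kappa^{-2}\sum_tV_t+C\log N .
$$

*Proof.* By symmetry, assume that $g$ is $\kappa$-curved and $w$ is connected. Take days $t$ and $u$ in the same or adjacent bins of (3). The unit intervals centred at $R^w_t$ and $R^w_u$ share an interval of length $1/2$. For $U$ uniform on it,

$$
\mathbb E_U\{f(U)-g(U+\delta_t)-\bar D_t\}^2\le2V_t,
$$

and likewise for $u$. Subtracting eliminates $f$:

$$
\mathbb E_U\{g(U+\delta_u)-g(U+\delta_t)-(\bar D_t-\bar D_u)\}^2\le4(V_t+V_u).
$$

By (2), $\kappa^2\sigma^2(\delta_t-\delta_u)^2\le4(V_t+V_u)$. The Lipschitz bound then gives $|\bar D_t-\bar D_u|\le4\kappa^{-1}(V_t+V_u)^{1/2}$. Hence the bounded vectors $y_t=(\bar D_t,\sigma\delta_t)$ satisfy

$$
|y_t-y_u|^2\le20\kappa^{-2}(V_t+V_u). \tag{S.1}
$$

Put $K=20\kappa^{-2}\sum_tV_t$, and let $\bar y_j$ be the mean of $y_t$ in bin $j$. Averaging (S.1) over pairs within each bin shows that the total within-bin sum of squares is at most $K$. Averaging over adjacent non-empty bins gives $|\bar y_j-\bar y_{j+1}|^2\le K/N_j+K/N_{j+1}$.

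Let $i$ be the fullest bin. If $N_k\ge2M\log N$, then by (3) every bin from $i$ to $k$ has at least $N_k/(2M)$ days. At most $C$ bins meet $\mathcal I$, so the triangle inequality gives $N_k|\bar y_k-\bar y_i|^2\le CK$. The remaining bins contain at most $C\log N$ days in total. Therefore $\sum_t|y_t-\bar y_i|^2\le CK+C\log N$. ∎

### A.2 A Prediction Filter

The next lemma is a quantitative form of the outer function construction in Szegő's prediction theory (Grenander and Szegő, 1958).

**Lemma 2.** *Let $B$ have width $\beta$ and let $\epsilon\in[N^{-2},1/2]$. There is a real polynomial $a(z)=1+a_1z+\dots+a_pz^p$ with $p\le C\log^3N$ such that $|a(e^{i\omega})|\le2\epsilon$ for $\omega\notin B$, and $|a(e^{i\omega})|\le C\epsilon^{1-1/\beta}$ for all $\omega$.*

*Proof.* Shorten $[\omega_1,\omega_2]$ by $1/\log N$ at each end, giving a band $B'$ of width $\beta'$. Put $A=\epsilon^{1-1/\beta'}$. Since $(1/\beta'-1/\beta)\log(1/\epsilon)\le C$, we have $A\le C\epsilon^{1-1/\beta}$.

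Let $\phi$ equal $\log A$ on $B'$ and $\log\epsilon$ elsewhere. It is even and has mean zero. The outer function

$$
O(z)=\exp\left\{\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\omega}+z}{e^{i\omega}-z}\,\phi(\omega)\,d\omega\right\}
$$

is bounded and analytic on the unit disc. It has real coefficients, $O(0)=1$, and boundary modulus $e^\phi$ almost everywhere.

Convolve its boundary values with the probability density proportional to $\cos^{2p}(\omega/2)$. This density is an even trigonometric polynomial of degree $p$, so the result is a real polynomial $a$ of degree at most $p$, with $a(0)=1$ and $|a|\le A$ on the circle. The mass of the density outside $|\omega|\le1/\log N$ is at most $(2p+1)\exp\{-p/(4\log^2N)\}$. For a suitable $p\le C\log^3N$ this is below $\epsilon/A=\epsilon^{1/\beta'}$. Hence $|a|\le2\epsilon$ outside $B$. ∎

### A.3 Proof of Proposition 1

Passing to a sub-band, we may assume that $B$ has width exactly $\beta$.

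We use two elementary martingale bounds. If $\zeta_t\in[0,1]$ is adapted with conditional means $\bar\zeta_t$, then each of

$$
\sum_t\zeta_t\le2\sum_t\bar\zeta_t+x,\qquad \sum_t\bar\zeta_t\le2\sum_t\zeta_t+2x \tag{S.2}
$$

fails with probability at most $e^{-x}$. Indeed, $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. Thus $\exp\sum(\zeta_t-2\bar\zeta_t)$ and $\exp\sum(\bar\zeta_t/2-\zeta_t)$ are supermartingales, and Markov's inequality applies.

Let $T$ be circular convolution with the coefficients from Lemma 2, with $\epsilon$ to be chosen. Its operator norms satisfy $\|T\|\le C\epsilon^{1-1/\beta}$ and $\|T(I-P_B)\|\le2\epsilon$. Let $\mathcal N$ be a deterministic grid of mesh $1/N$ and size at most $CN$ that covers all possible values of $D_t(y)$. For $\nu\in\mathcal N$, define

$$
J=T(be^D)-e^\nu T(I-P_B)b=TP_B(be^D)+T(I-P_B)\{b(e^D-e^\nu)\}.
$$

The second expression gives

$$
\|J\|\le C\epsilon^{1-1/\beta}\|P_B(be^D)\|+C\epsilon\|D-\nu\|. \tag{S.3}
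$$

By the first expression and Condition (b), $J_t=b_te^{D_t}-\Pi_t$ for $t>p$, where $\Pi_t$ is $\mathcal F_{t-1}$-measurable. Clip $\Pi_t$ to a fixed interval $[0,C]$ containing all possible values of $b_te^{D_t}$, and call the result $\Pi_t'$. Then $(b_te^{D_t}-\Pi'_t)^2\le\min(J_t^2,C)$.

The conditional mean of this square is at least $\operatorname{Var}(b_te^{D_t}\mid\mathcal F_{t-1})\ge cV_t$. Here we use that the baseline, the shock density and the slope of the exponential on a bounded interval are all bounded below. The second bound in (S.2) gives

$$
\sum_tV_t\le C(\|J\|^2+x+p). \tag{S.4}
$$

The first bound in (S.2) and the upper bound on the shock density give

$$
\|D-\nu\|^2\le2M\sum_t\{V_t+(\bar D_t-\nu)^2\}+Cx. \tag{S.5}
$$

With probability at least $1-CNe^{-x}$, (S.4) and (S.5) hold for all $\nu\in\mathcal N$.

Choose $\nu$ nearest to the average of the $\bar D_t$, and put $\Delta'=\|D-\nu\|^2+\sigma^2N\operatorname{var}_N(\delta)$, so that $\Delta'\ge N\Delta(g,v)$. Applying (S.5), Lemma 1, (S.4) and (S.3) in turn,

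$$
\Delta'\le C\kappa^{-2}\left\{\epsilon^{2-2/\beta}\|P_B(be^D)\|^2+\epsilon^2\Delta'+x+\log^3N\right\}.
$$

The constant does not depend on $\epsilon$. Taking $\epsilon$ to be a small constant times $\kappa$ absorbs the term in $\Delta'$ and completes the proof. ∎

The proof uses the bounds on $b$ only through the constants, so it also applies to each baseline $be^{-h}$.

## Web Appendix B: Proof of Theorem 1

Adding a constant to $G$ leaves $Q$ unchanged. We therefore allow every candidate vector $G$ to be shifted by any $\nu\in\mathcal N$. The best shift satisfies $\|G-F\|^2\le N\operatorname{var}_N(G-F)+1$. Write $\alpha=(B,h)$ and $d_1=\log^4N\cdot\log(N|\mathcal A|)$, and note that $d_1\le d$ and $\beta/2\le\beta_B\le1$.

### B.1 Expansion of the Criterion

Condition on $\mathcal F_N$. The means are bounded above and below and $\theta\ge1/M$, so $\mathbb Ee^{cY_t}\le C$. By Chebyshev's inequality, with probability at least $1-C/N$,

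$$
\sum_tY_t(Y_t-1)\ge cN,\qquad\sum_tY_t^4\le CN.
$$

Let $S(G,\alpha)$ be the denominator of (4). On this event, the Cauchy–Schwarz inequality gives

$$
cN\le S\le CN,\qquad|S(G,\alpha)-S(G',\alpha)|\le C\sqrt N\|G-G'\|. \tag{S.6}
$$

Put $\tau=(1+1/\theta)^{-1}$, $\varepsilon=Y-\mu$, $\Lambda=\operatorname{diag}(e^{-G_t-h_t})$, $z=\Lambda\mu$ and $H=\beta_B^{-1}P_B-I$. The matrix $H$ has zero diagonal and bounded operator norm. The variables $\zeta_t=\tau Y_t(Y_t-1)-\mu_t^2-2\mu_t\varepsilon_t$ are independent with mean zero. Substituting $Z=z+\Lambda\varepsilon$ into $W=S(Q+\tau)=Z^\top HZ+\tau S$ gives

$$
W=\beta_B^{-1}\|P_Bz\|^2+2\beta_B^{-1}\langle P_Bz,\Lambda\varepsilon\rangle+\Xi(G,\alpha),\qquad \Xi(G,\alpha)=\varepsilon^\top\Lambda H\Lambda\varepsilon+\sum_t\Lambda_{tt}^2\zeta_t .
$$

### B.2 Stochastic Terms

Let $y$ have independent centred coordinates bounded by $K$, let $u$ be a fixed vector, and let $A$ be a fixed matrix with zero diagonal. Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin, 2013) state that each of

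$$
|\langle u,y\rangle|\le CK\sqrt x\,\|u\|,\qquad|y^\top Ay|\le CK^2(\sqrt x\,\|A\|_{\mathrm F}+x\|A\|)
$$

holds with probability at least $1-2e^{-x}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

To apply them, multiply $\varepsilon_t$ and $\zeta_t$ by the indicator of $Y_t\le C\log N$ and recentre. The new variables are bounded by $C\log N$ and $C\log^2N$. For a large enough constant, with probability at least $1-1/N$ this changes each variable by at most $N^{-5}$. Each linear and quadratic form above then changes by at most one.

The matrix $\Lambda H\Lambda$ has zero diagonal, operator norm at most $C$, and Frobenius norm at most $C\sqrt N$. Replacing $G$ by $F$ changes it by at most $C\|G-F\|$ in Frobenius norm, and changes the vector $(\Lambda_{tt}^2)$ by at most $C\|G-F\|$.

Take $x=C\log(N|\mathcal G||\mathcal A|)$ for the first two lines below and $x=C\log(N|\mathcal A|)$ for the third. By a union bound, with probability at least $1-C/N$, for all candidates, shifts and adjustments,

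$$
\begin{aligned}
|\langle P_Bz,\Lambda\varepsilon\rangle|&\le C\sqrt d\,\|P_Bz\|+1,\\
|\Xi(G,\alpha)-\Xi(F,\alpha)|&\le C(\sqrt d\,\|G-F\|+d),\\
|\Xi(F,\alpha)|&\le C(\sqrt{Nd_1}+d).
\end{aligned}
\tag{S.7}
$$

Consequently,

$$
\tfrac12\|P_Bz\|^2-C(\sqrt d\,\|G-F\|+d)\le W-\Xi(F,\alpha)\le C(\|P_Bz\|^2+\|G-F\|^2+d). \tag{S.8}
$$

### B.3 Comparison with the Best Candidate

Let hats denote the minimizer of $Q$. Let stars denote the candidate and adjustment that attain the two minima in Theorem 1. Give both candidates their best shifts, and put $\mathsf e=\|\widehat G-F\|$ and

$$
\Omega^2=N\min_{\mathcal G}\operatorname{var}_N(G-F)+\min_{\mathcal A}\|P_B(be^{-h})\|^2+\|r\|^2+d .
$$

Then $\|G^*-F\|\le\Omega$. Since $z^*=be^{-h^*}e^{F-G^*+r}$, we also have $\|P_{B^*}z^*\|\le C\Omega$. By (S.7) and (S.8),

$$
|W^*-\Xi(F,\alpha^*)|\le C\Omega^2,\qquad|W^*|\le C(\sqrt{Nd_1}+\Omega^2).
$$

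Minimality of $\widehat Q$ gives $\widehat W\le W^*\widehat S/S^*$. If $|\mathcal A|>1$, then $d_1=d_0$, and (S.6) and (S.7) give $\widehat W-\Xi(F,\widehat\alpha)\le C(\sqrt{Nd_0}+\Omega^2)$. If $|\mathcal A|=1$, then $\widehat\alpha=\alpha^*$, and (S.6) gives

$$
\widehat W-W^*\le C|W^*|\min\{1,(\mathsf e+\Omega)/\sqrt N\}\le C(\sqrt d\,\mathsf e+\Omega^2),
$$

so that $\widehat W-\Xi(F,\widehat\alpha)\le C(\sqrt d\,\mathsf e+\Omega^2)$. In either case, (S.8) yields

$$
\|P_{\widehat B}\widehat z\|^2\le C(\Omega^2+\sqrt{Nd_0}+\sqrt d\,\mathsf e). \tag{S.9}
$$

Now apply Proposition 1 to every candidate and adjustment, with baseline $be^{-h}$ and $x=2\log(N|\mathcal G||\mathcal A|)$. The total failure probability is at most $C/N$. A shift multiplies $be^{-h}e^{F-G}$ by a constant bounded above and below, and this vector is within $C\|r\|$ of $z$. Writing $\widehat\Delta=\Delta(\widehat f,\widehat w)$, we obtain for a regular pair

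$$
N\widehat\Delta\le C\kappa^{-2/\beta}(\|P_{\widehat B}\widehat z\|^2+\|r\|^2+d).
$$

Substituting (S.9) and $\mathsf e^2\le N\widehat\Delta+1$ gives

$$
N\widehat\Delta\le C\kappa^{-2/\beta}(\Omega^2+\sqrt{Nd_0})+C\kappa^{-2/\beta}(dN\widehat\Delta)^{1/2}.
$$

The last term is at most $N\widehat\Delta/2+C\kappa^{-4/\beta}d$, which proves the theorem. ∎

## Web Appendix C: Proof of Theorem 2

### C.1 Upper Bounds

A bounded Hölder class of order $s$ on an interval has $\epsilon$-entropy at most $C\epsilon^{-1/s}$ in the supremum norm (Kolmogorov and Tikhomirov, 1961). The permitted curves therefore have an $N^{-s/(2s+1)}$-net, made of permitted curves, of log-size at most $CN^{1/(2s+1)}$. We use it as the set of candidate curves.

If $L\le\sqrt N$, use all permitted weights with coordinates in $N^{-2}\mathbb Z$. This set has log-size at most $CL\log N$. Rounding $w$ towards zero changes each $E^w_t$ by at most $M/N$.

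If $L>\sqrt N$, use all averages of $n=\lceil\sqrt N\rceil$ vectors from $\{0,\pm Me_1,\dots,\pm Me_L\}$, where the $e_l$ are coordinate vectors. This set has log-size at most $C\sqrt N\log N$. Following Maurey's sampling argument, draw $M\operatorname{sign}(w_l)e_l$ with probability $|w_l|/M$, and zero otherwise. The average $v$ of $n$ independent draws satisfies $\mathbb E_v(E^v_t-E^w_t)^2\le M^4/n$. Hence, for every exposure path, some candidate has $\|E^v-E^w\|^2/N\le CN^{-1/2}$.

In both cases the approximation error is at most $C\rho_N$, and $d/N\le C\rho_N\log^5N$. The true and fitted models form a regular pair whenever $w$ is connected.

For (i), take $\mathcal A=\{(B,0)\}$. For (ii), divide $[0,\pi]$ into $\lceil2/\beta\rceil$ equal parts and use the corresponding bands with zero offset. One of them lies inside the true band. Theorem 1 gives both upper bounds, because the loss is bounded and the exceptional events have probability at most $C/N$.

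### C.2 Common Setting for the Lower Bounds

All lower bounds use Poisson counts and independent variables $\xi_t,\xi'_t$, $t\in\mathbb Z$, uniform on $[-1/2,1/2]$. For means bounded above and below, the Kullback–Leibler divergence between product Poisson laws is at most $C\|\mu-\mu'\|^2$.

Let $f_0(z)=z+8\kappa z^2$. For small $\kappa_0$ it lies well inside the Hölder ball, and $\operatorname{Lip}(f_0)\le3/2$. By Web Appendix A.1, any smooth curve with $f''\ge14\kappa$ and $\operatorname{Lip}(f)\le2$ is $\kappa$-curved. This covers $f_0$ and all its perturbations below.

Connectedness will hold for one of two reasons. In Web Appendix C.3, $|R^w_t|<1/4$, so only two adjacent bins are occupied. Elsewhere, $R^w_t$ is within $1/20$ of one of the two uniform sequences. Each of the four bins in $[-1/2,1/2)$ then holds at least $N/10$ days, except with probability $4e^{-cN}$. Every bin strictly between two occupied bins is one of these four, so (3) holds because $M\ge10$.

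We also use Le Cam's two-point argument. Suppose two mechanisms have the same exposure distribution, their data laws are within $1/4$ in total variation, and their effects satisfy $\operatorname{var}_N(F^1-F^0)\ge\gamma$ with probability at least $1/2$. On that event, any estimator has loss at least $\gamma/4$ for one of the two effects. The two probabilities of such a loss therefore sum to at least $1/4$, and the minimax risk is at least $\gamma/32$.

### C.3 Lower Bound Without Confounding

Take $b\equiv1$, $X_t=\xi_t$ and $\epsilon=cN^{-1/2}$. We use two families indexed by $\gamma\in\{0,1\}^n$.

The first varies the weights. Let $n=\min(L,\lfloor c\sqrt N\rfloor)$, $q_{jt}=X_{t-j}$, and $F^\gamma_t=f_0(X_t+\epsilon\sum_j\gamma_jq_{jt})$.

The second varies the curve. Let $n=\lceil N^{1/(2s+1)}\rceil$ and $q_{jt}=\sqrt n\,\varphi(2nX_t-j+1)$, where $\varphi\ne0$ is smooth and supported in $(0,1)$. Let $F^\gamma_t=f_0(X_t)+\epsilon\sum_j\gamma_jq_{jt}$. The bumps have disjoint supports and height of order $cn^{-s}$. Both families lie in $\mathcal P_0$ when $c$ is small.

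In each family, the population second-moment and covariance matrices of $(q_{jt})_{j\le n}$ have eigenvalues bounded above and away from zero. In the first they equal $I/12$. In the second, the second-moment matrix is a fixed multiple of $I$. Every linear combination vanishes when $X_t<0$, so its variance is at least half its second moment.

Summing the variances of the entries shows that the sample versions differ from these matrices by at most $Cn/\sqrt N$ in expected Frobenius norm. With probability at least $1/2$, their eigenvalues are therefore also bounded above and away from zero. On this event, both $\operatorname{var}_N(F^\gamma-F^{\gamma'})$ and $\|F^\gamma-F^{\gamma'}\|^2/N$ are of order $\epsilon^2$ times the Hamming distance. For the first family this uses $f_0'=1+O(\kappa_0)$.

Given such exposures, neighbouring hypotheses have divergence at most $CN\epsilon^2\le1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then states that every estimator of $\gamma$ has expected Hamming error at least $cn$, averaged over $\gamma$. Apply this, conditionally on the exposures, to the hypothesis nearest to $\widehat F$. The risk is at least $cn\epsilon^2$, and the two families together give $\mathcal R(\mathcal P_0)\ge c\rho_N$.

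### C.4 Lower Bound for an Unknown Band

Since $\beta<1/2$, there are disjoint bands $B_0$ and $B_1$ of width $\beta$ that exclude zero. Let $\Psi$ be the circulant matrix of a smooth, even, periodic multiplier equal to $0$ on $B_0$ and $1$ on $B_1$. The multiplier has absolutely summable Fourier coefficients, so $\Psi$ is bounded in both the Euclidean and maximum norms, uniformly in $N$.

Take $X=\xi+\xi'$, include all of $\xi'$ in $\mathcal F_0$, and set $w=0$ and $\eta=cN^{-1/4}$. Compare

$$
f^0=f_0,\quad b^0=1+2\eta\Psi\xi'\qquad\text{with}\qquad f^1(z)=f_0(z)+\eta z,\quad b^1=1-2\eta(I-\Psi)\xi'.
$$

Since $P_{B_i}b^i=0$, both mechanisms lie in $\mathcal P_\beta$.

Write $2\xi'=X+\zeta$, where $\zeta=\xi'-\xi$. Given $X$, the $\zeta_t$ are independent, symmetric and bounded by one. The means have the form $\mu^i=\bar\mu^i+\eta A_i\zeta$, where $A_i$ depends only on $X$ and $\|A_i\|\le C$. Uniformly over coordinates,

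$$
\bar\mu^0=e^{f_0(X)}(1+\eta\Psi X),\qquad\bar\mu^1=e^{f_0(X)+\eta X}(1-\eta X+\eta\Psi X)=\bar\mu^0+O(\eta^2).
$$

The product Poisson laws with means $\bar\mu^0$ and $\bar\mu^1$ thus have divergence at most $CN\eta^4$.

It remains to compare the law of $Y$ given $X$, a mixture over $\zeta$, with the product Poisson law of mean $\bar\mu^i$. For Poisson laws with means $\mu$ and $\mu'$, the product of their likelihood ratios against mean $\bar\mu$ has expectation $\exp\{(\mu-\bar\mu)(\mu'-\bar\mu)/\bar\mu\}$. Let $\zeta'$ be a conditionally independent copy of $\zeta$, and put $K_i=A_i^\top\operatorname{diag}(\bar\mu^i)^{-1}A_i$. The chi-squared divergence satisfies

$$
1+\chi^2=\mathbb E\exp(\eta^2\zeta^\top K_i\zeta')\le\mathbb E\exp(\eta^4\|K_i\zeta'\|^2/2)\le\exp(CN\eta^4),
$$

by Hoeffding's lemma. For small $c$, the two data laws are therefore within $1/4$ in total variation. Finally, $\operatorname{var}_N(F^1-F^0)=\eta^2\operatorname{var}_N(X)$, and $\operatorname{var}_N(X)\to1/6$ in probability. The two-point argument gives $\mathcal R(\mathcal P_\beta)\ge cN^{-1/2}$. ∎

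## Web Appendix D: Proof of Theorem 3

We first construct lag weights smooth enough for their effect to pass as part of the baseline. Put $\lambda=\omega_1^{-1}\log N$, $l_0=\lceil\lambda\log(4\log N)\rceil$, $\varphi(z)=\exp\{-\cosh(z/\lambda)\}$ and $\Phi=\sum_{j\in\mathbb Z}\varphi(j)$. Then $\Phi\ge c\lambda$. Define $k_l=\varphi(l-l_0)/\Phi$ for $1\le l<2l_0$, and $k_l=0$ otherwise. The assumption on $L$ ensures $2l_0\le L$. Write $(k*y)_t=\sum_lk_ly_{t-l}$.

**Lemma 3.** *If $|y_t|\le1$ for all $t\in\mathbb Z$ and $0\le\eta\le1$, then $\|P_B\exp(\eta\,k*y)\|\le C\eta$.*

*Proof.* For $|\operatorname{Im}z|\le\lambda$ we have $|\varphi(z)|\le\exp\{-\tfrac12\cosh(\operatorname{Re}z/\lambda)\}$, because $\cos1>1/2$. Hence

$$
q(z)=\exp\Big\{\eta\,\Phi^{-1}\sum_{j\in\mathbb Z}y_j\,\varphi(z-j-l_0)\Big\}-1
$$

is analytic in a neighbourhood of this strip and bounded on it by $C\eta$.

Since $\cosh(l_0/\lambda)\ge2\log N$, we have $\sum_{|j|\ge l_0}\varphi(j)\le C\Phi/N$. Thus $q(t)$ differs from $\exp\{\eta(k*y)_t\}-1$ by at most $C\eta/N$ at every integer $t$. As $P_B$ annihilates constants, it suffices to bound $\|P_Bq\|$.

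For $\omega\in[\omega_1,\pi]$, the residue theorem gives

$$
\sum_{t=1}^Nq(t)e^{-i\omega t}=\oint q(z)\,\frac{e^{-i\omega z}}{1-e^{-2\pi iz}}\,dz,
$$

around the rectangle with vertices $\tfrac12\pm i\lambda$ and $N+\tfrac12\pm i\lambda$. On this contour the fraction has modulus at most $Ce^{-\omega_1|\operatorname{Im}z|}$. The vertical sides contribute at most $C\eta$, and the horizontal sides at most $C\eta Ne^{-\omega_1\lambda}=C\eta$. Negative frequencies follow by conjugation. Parseval's identity gives $\|P_Bq\|\le C\eta$. ∎

Now take $X_t=x^0_t+\xi_t+\xi'_t$, with the trend $x^0_t=\cos(2\pi t/N)/100$. Consider the baselines

$$
b^0=\exp\{\eta\,k*(x^0+\xi')\},\qquad b^1=\exp(-\eta\,k*\xi).
$$

In mechanism 0, $\mathcal F_0$ is generated by all of $\xi'$ and by $(\xi_t)_{t\le0}$, and $\xi_t$ is the shock. In mechanism 1 the two sequences exchange roles. Conditions (a) and (b) hold in both.

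By Lemma 3, there is a constant $\eta_0\le1/30$ such that $\|P_Bb^i\|\le1$ whenever $\eta\le\eta_0$. By construction,

$$
\log b^0=\log b^1+\eta\,k*X. \tag{S.10}
$$

Moreover, $k*x^0=x^0+O(l_0/N)$, and each coordinate of $k*(\xi+\xi')$ has second moment at most $\max_lk_l\le C/\lambda$. Hence $\operatorname{var}_N(k*X)\to1/20000$ in probability.

For (i), take $\eta=\eta_0$ and $\gamma_l=\eta k_l$, so that $F^1=F^0+\eta\,k*X$. By (S.10) the two mean sequences are identical, and so are the data laws. The effects differ by $\operatorname{var}_N(F^1-F^0)=\eta_0^2\operatorname{var}_N(k*X)$, which has a positive limit.

For (ii), use the curve $f_0$ in both mechanisms, with weights $0$ and $\eta k$. Both lie in $\mathcal P(B)$ by Web Appendix C.2. Now

$$
F^1-F^0=\eta\,k*X+O(\kappa\eta)
$$

uniformly over coordinates. By (S.10) the log means differ by $O(\kappa\eta)$. The divergence between the joint laws of $(\xi,\xi',Y)$, and hence between the data laws, is at most $CN\kappa^2\eta^2$.

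Take $\eta=c\min\{1,(\kappa\sqrt N)^{-1}\}$ with $c$ small, so that the total variation is at most $1/4$. For small $\kappa_0$, $\operatorname{var}_N(F^1-F^0)\ge c\eta^2$ with probability tending to one. The two-point argument completes the proof. ∎
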